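# A Short Proof of the Limiting Law for Spectral Noise in Block Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can test whether a block Markov chain fits a sequence of observations by inspecting the singular values of the empirical normalized Laplacian. This test rests on a limiting law due to Van Werde, Senen-Cerda, Kosmella, and Sanders.

The law is delicate because all entries of the matrix come from one sample path. Existing approaches control the resulting dependence through moments or cumulants of every order.

This paper gives a short, self-contained proof. We condition on the sequence of clusters, delete three consecutive transitions, and expand the resolvent to first order. No limit theorem for random matrices is used. The same lines also cover degree-corrected chains, which confirms a conjecture of the aforementioned authors.

## 1 Introduction

Sequential data often take values in a large set of states, many of which behave alike. A *Block Markov Chain* (BMC) models this by grouping the states into a few clusters that determine the transition probabilities [4]. Real data do not come with a true clustering, so one needs indirect ways to judge whether the model fits.

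One such way is proposed in [1]. The observed transitions are collected in a normalized Laplacian $\hat L$, and the histogram of its singular values is compared with a limiting law [1, Proposition 2]. That law is the main mathematical result of [1]. It is described by a small system of quadratic equations, but its proof passes through a substantial theory of matrices with dependent entries. This raises two questions:

1. Can the equations be derived directly from the sample path?
2. Do they remain valid if states in the same cluster are visited at different rates?

### 1.1 Contributions

We answer both questions affirmatively. Proposition 1 contains every assertion of [1, Proposition 2]: convergence, compact support, and existence and uniqueness for the limiting equations. It allows any initial distribution. It also covers the *Degree-corrected Block Markov Chain* (DC-BMC), for which the law is conjectured in [1, Appendix E.3].

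The idea is as follows. Given their clusters, the observations are independent. Two consecutive observations take part in only three transitions. Once these transitions are deleted, the two observations are independent of the remaining matrix and can be averaged out. Putting the transitions back produces six first-order terms. Five are negligible for a common reason, and the sixth gives the quadratic equations.

### 1.2 Related literature

**Singular value distributions in BMCs.** The proof in [1] consists of two lemmas to be substituted into an argument of Sanders and Van Werde [2]. That argument develops a moment method for *approximately uncorrelated* matrices with a variance profile. It then verifies the required conditions on mixed moments of all orders by a coupling. A second route, due to Van Werde and Sanders [3], compares sums of Markov-dependent matrices with Gaussian matrices by means of interpolation, Boolean cumulants, and a change of measure. It yields the singular value law of the frequency matrix, also for short paths.

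Both theories reach well beyond the law considered here. For this law, Lemma 3 below replaces them. We need no coupling, no counting of walks or partitions, no comparison ensemble, and no centering of the matrix.

**Resolvent methods.** Our tools are classical. Removing a low-rank summand from a resolvent goes back to Marchenko and Pastur [5]. Averaging the identity $zG=I+HG$ is the approach of Khorunzhy, Khoruzhenko, and Pastur [6]. Deleting the neighbors of a summand along with it is the usual treatment of local dependence in Stein's method [7]. The conditional independence that we exploit is the hidden Markov structure described in [1, Section 3.1.1], and the replacement of degrees by their means also occurs in [1, Lemma 3].

**Quadratic vector equations.** The limiting system is well understood from the study of matrices with independent entries [8, 9]. Lemma 4 is known, and we include its proof for completeness.

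### Structure of this paper

Section 2 defines the model, and Section 3 lists the textbook facts that we use. Section 4 states and proves the limiting law. Section 5 concludes.

## 2 Problem formulation

Let $p$ be a fixed ergodic transition matrix on $[K]:=\{1,\dots,K\}$, with equilibrium distribution $\pi$. For each $n$, let $\sigma_n:[n]\to[K]$ define clusters $\mathcal V_i:=\sigma_n^{-1}(i)$ of sizes $n_i=\alpha_in+o(n)$, where $\alpha_i>0$. Let $\mu:[n]\to(0,1]$ sum to one on every cluster, and assume that $\mu(x)=\Theta(1/n)$ uniformly in $x$.

A *DC-BMC* is a Markov chain $X_1,X_2,\dots$ on $[n]$ with
$$
\mathbb P[X_{t+1}=y\mid X_t=x]=p_{\sigma_n(x)\sigma_n(y)}\,\mu(y).\tag{1}
$$
A *BMC* is the special case $\mu(y)=1/n_{\sigma_n(y)}$. The law of $X_1$ is arbitrary. The equilibrium distribution is $\Pi_x:=\pi_{\sigma_n(x)}\mu(x)=\Theta(1/n)$.

A path $X_1,\dots,X_\ell$ has transition counts and degrees
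$$
\hat N_{xy}:=\sum_{t=1}^{\ell-1}\mathbf 1[X_t=x,\,X_{t+1}=y],\qquad
d^{\rm out}_x:=\sum_y\hat N_{xy},\qquad
d^{\rm in}_y:=\sum_x\hat N_{xy}.
$$
Its *empirical normalized Laplacian* has entries $\hat L_{xy}:=\hat N_{xy}/\sqrt{d^{\rm out}_xd^{\rm in}_y}$, read as zero if $\hat N_{xy}=0$.

For an $n\times n$ matrix $M$ with singular values $s_1(M)\ge\dots\ge s_n(M)$, put $\nu_M:=n^{-1}\sum_k\delta_{s_k(M)}$. The problem is to find the limit of $\nu_{\sqrt n\hat L}$.

## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\mathbb C^\pm$ for the open upper and lower half-planes. Random probability measures converge *weakly in probability* if their integrals against each bounded continuous function converge in probability. The *symmetrization* $\nu_{\rm sym}$ of a measure $\nu$ on $\mathbb R_{\ge0}$ is the average of $\nu$ and its reflection.

The *Stieltjes transform* of a finite measure $\tau$ on $\mathbb R$ is $s_\tau(z):=\int(z-x)^{-1}\,d\tau(x)$ for $z\in\mathbb C^+$. By dominated convergence, $zs_\tau(z)\to\tau(\mathbb R)$ as $z\to\infty$ along the imaginary axis.

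Besides Helly's selection theorem and the ergodic theorem for finite Markov chains, we use the following facts.

**(a) Inversion and continuity** [10, Section 2.4]. If $\tau$ is a probability measure with no atom at the endpoints of a bounded interval $J$, then
$$
\tau(J)=-\frac1\pi\lim_{\eta\downarrow0}\int_J\operatorname{Im}s_\tau(x+\eta\sqrt{-1})\,dx.
$$
If the Stieltjes transforms of random probability measures converge in probability, at each $z\in\mathbb C^+$, to that of a deterministic probability measure, then the measures converge to it weakly in probability.

**(b) The Efron–Stein inequality** [11, Chapter 3]. If a complex function $f$ of $\ell$ independent variables changes by at most $c$ whenever one variable is altered, then $\operatorname{Var}[f]:=\mathbb E|f-\mathbb Ef|^2\le\ell c^2$.

**(c) Chernoff's bound.** If $Z$ is binomial and $0<\varepsilon<1$, then $\mathbb P[|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ]\le2e^{-\varepsilon^2\mathbb EZ/3}$.

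**(d) Singular values of products.** By the min–max principle, $s_k(BMC)\le\|B\|\,s_k(M)\,\|C\|$.

## 4 Results

### 4.1 The limiting law

**Proposition 1.** *Consider a BMC or DC-BMC as in Section 2, and let $\ell=\lambda n^2+o(n^2)$ with $\lambda>0$. There is exactly one tuple of analytic functions $a_1,\dots,a_{2K}:\mathbb C^+\to\mathbb C^-$ such that, for all $i\in[K]$,*
$$
\frac1{a_i(z)}=z-\sum_{j=1}^K\frac{\alpha_jp_{ij}}{\lambda\pi_j}\,a_{K+j}(z),\qquad
\frac1{a_{K+i}(z)}=z-\sum_{j=1}^K\frac{\alpha_jp_{ji}}{\lambda\pi_i}\,a_j(z).\tag{2}
$$
*There is a compactly supported probability measure $\nu$ on $\mathbb R_{\ge0}$ whose symmetrization has Stieltjes transform*
$$
s(z)=\frac12\sum_{i=1}^K\alpha_i\bigl(a_i(z)+a_{K+i}(z)\bigr),
$$
*and $\nu_{\sqrt n\hat L}\to\nu$ weakly in probability. In particular, the limit does not depend on $\mu$.*

To abbreviate (2), let $S$ be the $2K\times2K$ matrix with
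$$
S_{i,K+j}:=\frac{\alpha_jp_{ij}}{\lambda\pi_j},\qquad S_{K+j,i}:=\frac{\alpha_ip_{ij}}{\lambda\pi_j}\qquad(i,j\in[K])
$$
and all other entries zero. Then (2) becomes
$$
za_k=1+a_k(Sa)_k\qquad(k\in[2K]).\tag{3}
$$
Lemmas 2 and 3 show that cluster averages of a resolvent concentrate and nearly solve (3). Lemma 4 shows that (3) has at most one solution. The proposition is deduced in Section 4.5.

### 4.2 Conditioning on the clusters

The cluster path $Y_t:=\sigma_n(X_t)$ is a Markov chain with transition matrix $p$. Let
$$
\mathcal T_{ij}:=\{t\in[\ell-1]:Y_t=i,\ Y_{t+1}=j\}.
$$
Apply the ergodic theorem from each of the $K$ initial clusters. This gives a sequence $\varepsilon_n\to0$ such that, with probability $1-o(1)$,
$$
\max_{i,j}\bigl|\#\mathcal T_{ij}/\ell-\pi_ip_{ij}\bigr|\le\varepsilon_n.\tag{4}
$$

It suffices to prove the proposition conditionally on an arbitrary sequence of cluster paths, one for each $n$, that have positive probability and satisfy (4). Indeed, the asserted limit does not depend on these paths. Given a test function and a tolerance, we may therefore select for each $n$ the path with the largest conditional failure probability.

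From now on, all probabilities and expectations are conditional on such a path. By the product form of (1), **the observations $X_1,\dots,X_\ell$ are now independent, and $X_t$ has law $\mu$ on $\mathcal V_{Y_t}$ for $t\ge2$.**

We first study the matrix $A$ obtained from $\sqrt n\hat L$ by replacing the degrees with their typical values:
$$
A_{xy}:=\frac{\sqrt n\,\hat N_{xy}}{\ell\sqrt{\Pi_x\Pi_y}},\qquad
H:=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}.
$$
Write $x':=n+x$, and let $e_1,\dots,e_{2n}$ be the standard basis. Then $H=\sum_{t=1}^{\ell-1}H_t$, where
$$
H_t:=w_t\bigl(e_{X_t}e_{X_{t+1}'}^{\mathsf T}+e_{X_{t+1}'}e_{X_t}^{\mathsf T}\bigr),\qquad
w_t:=\frac{\sqrt n}{\ell\sqrt{\Pi_{X_t}\Pi_{X_{t+1}}}}=O(n^{-1/2}).
$$
Set $H_t:=0$ for $t\notin[\ell-1]$. Finally, put $\mathcal V_{K+i}:=\{x':x\in\mathcal V_i\}$ and $n_{K+i}:=n_i$. The *cluster averages* of a $2n\times2n$ matrix $M$ are
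$$
\langle M\rangle_k:=\frac1{n_k}\sum_{u\in\mathcal V_k}M_{uu}\qquad(k\in[2K]).
$$

### 4.3 Leaving out three transitions

Fix $z\in\mathbb C^+$. Implied constants may depend on $z$ and on the model, but not on $n$, $t$, or the observations. Define
$$
G:=(z-H)^{-1},\qquad\Delta_t:=H_{t-1}+H_t+H_{t+1},\qquad R_t:=(z-H+\Delta_t)^{-1},
$$
and let $m_k:=\mathbb E\langle G\rangle_k$. Both resolvents are symmetric matrices of norm at most $1/\operatorname{Im}z$, and
$$
G=R_t+R_t\Delta_tG.\tag{5}
$$
The point of the definition is that $R_t$ involves neither $X_t$ nor $X_{t+1}$.

**Lemma 2.** *For all $k\in[2K]$ and $t\in[\ell]$,*
$$
\langle G\rangle_k-\langle R_t\rangle_k=O(n^{-3/2})\qquad\text{and}\qquad\operatorname{Var}[\langle G\rangle_k]=O(n^{-1}).
$$

*Proof.* By (5), the matrix $G-R_t$ has rank at most $6$ and norm $O(n^{-1/2})$. The same holds for its principal submatrices, so their traces are $O(n^{-1/2})$. Dividing by $n_k$ gives the first claim.

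Altering $X_t$ leaves $R_t$ unchanged, and hence changes $\langle G\rangle_k$ by $O(n^{-3/2})$. Fact (b) now bounds the variance by $O(\ell n^{-3})=O(n^{-1})$. ∎

**Lemma 3.** *For all $k\in[2K]$, it holds that $zm_k=1+m_k(Sm)_k+o(1)$.*

*Proof.* Take expected cluster averages in $zG=I+HG$. Since $G$ is symmetric,
$$
zm_i=1+\frac1{n_i}\sum_{j=1}^KF_{ij},\qquad
zm_{K+j}=1+\frac1{n_j}\sum_{i=1}^KF_{ij},\qquad
F_{ij}:=\sum_{t\in\mathcal T_{ij}}\mathbb E\bigl[w_tG_{X_t,X'_{t+1}}\bigr].\tag{6}
$$

Fix $t\in\mathcal T_{ij}$ with $t\ge2$. Abbreviate $u:=X_t$, $v:=X'_{t+1}$, and $R:=R_t$. These three are independent, and
$$
w_t=\frac c{\sqrt{\mu(X_t)\mu(X_{t+1})}}\qquad\text{with}\qquad c:=\frac{\sqrt n}{\ell\sqrt{\pi_i\pi_j}}=O(n^{-3/2}).
$$
Using (5) twice gives $G=R+R\Delta_tR+R\Delta_tR\Delta_tG$. The last matrix has norm $O(n^{-1})$, so
$$
w_tG_{uv}=w_tR_{uv}+w_t(R\Delta_tR)_{uv}+O(n^{-3/2}).\tag{7}
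$$

*The zeroth-order term.* The restriction of $\sqrt\mu$ to a cluster is a unit vector. Therefore
$$
\bigl|\mathbb E[w_tR_{uv}\mid R]\bigr|
=c\,\Bigl|\sum_{x\in\mathcal V_i,\,y\in\mathcal V_j}\sqrt{\mu(x)}\,R_{xy'}\sqrt{\mu(y)}\Bigr|
\le c\|R\|=O(n^{-3/2}).\tag{8}
$$

*The first-order terms.* Written out,
$$
\begin{aligned}
(R\Delta_tR)_{uv}={}&w_{t-1}\bigl(R_{u,X_{t-1}}\,\underline{R_{X_t',v}}+R_{u,X_t'}\,\underline{R_{X_{t-1},v}}\bigr)\\
&+w_t\bigl(R_{uu}R_{vv}+R_{uv}\,\underline{R_{uv}}\bigr)\\
&+w_{t+1}\bigl(\underline{R_{u,X_{t+1}}}\,R_{X'_{t+2},v}+\underline{R_{u,X'_{t+2}}}\,R_{X_{t+1},v}\bigr),
\end{aligned}
$$
where the last line is absent if $t=\ell-1$. Each underlined factor is either $R_{uq}$ with $u$ independent of $(R,q)$, or $R_{qv}$ with $v$ independent of $(R,q)$. In the first case,
$$
\mathbb E\bigl[|R_{uq}|^2\bigm|R,q\bigr]=\sum_{x\in\mathcal V_i}\mu(x)|R_{xq}|^2\le\|R\|^2\max_x\mu(x)=O(n^{-1}),
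$$
and the second case is the same. Every underlined factor thus has expected modulus $O(n^{-1/2})$. The other resolvent entries are bounded and all weights are $O(n^{-1/2})$. Hence the five products with an underlined factor contribute $O(n^{-3/2})$ to the expectation of (7).

In the sixth product, the factor $w_t^2$ cancels the probabilities $\mu(x)\mu(y)$:
$$
\mathbb E[w_t^2R_{uu}R_{vv}\mid R]
=c^2\sum_{x\in\mathcal V_i,\,y\in\mathcal V_j}R_{xx}R_{y'y'}
=c^2n_in_j\,\langle R\rangle_i\langle R\rangle_{K+j}.\tag{9}
$$
Here $c^2n_in_j=O(n^{-1})$. Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E[\langle R\rangle_i\langle R\rangle_{K+j}]=m_im_{K+j}+O(n^{-1})$. Altogether,
$$
\mathbb E[w_tG_{uv}]=c^2n_in_j\,m_im_{K+j}+O(n^{-3/2}).\tag{10}
$$

*Summation.* The omitted term $t=1$ is $O(n^{-1/2})$. Summing (10) and using (4), we obtain
$$
\frac{F_{ij}}n=\frac{\#\mathcal T_{ij}\,n_in_j}{\ell^2\pi_i\pi_j}\,m_im_{K+j}+O(n^{-1/2})
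=\frac{\alpha_i\alpha_jp_{ij}}{\lambda\pi_j}\,m_im_{K+j}+o(1).
$$
Substitution in (6) completes the proof. ∎

### 4.4 The limiting equations

**Lemma 4.** *The system (3) has at most one analytic solution $a:\mathbb C^+\to(\mathbb C^-)^{2K}$. Moreover, there is an $r>0$ such that any such solution extends analytically to $\{|z|>r\}$, with real values for real $z$.*

*Proof.* Let $\varrho$ be the largest row sum of $S$, and put $r:=1+4\varrho$. For $|z|>r$, consider the map
$$
\Phi_z(\xi)_k:=\frac{1+\xi_k(S\xi)_k}z
$$
on the closed unit ball of $(\mathbb C^{2K},\|\cdot\|_\infty)$. It sends the ball into itself and has Lipschitz constant at most $2\varrho/|z|\le1/2$. Its iterates from $0$ therefore converge, uniformly in $z$, to its unique fixed point $b(z)$. The iterates are polynomials in $1/z$ with real coefficients. Hence $b$ is analytic on $\{|z|>r\}$ and real for real $z$.

Now let $a$ be a solution. Since $S$ has nonnegative entries, $\operatorname{Im}(1/a_k)=\operatorname{Im}z-\operatorname{Im}(Sa)_k\ge\operatorname{Im}z$. For $\operatorname{Im}z>r$, it follows that $a(z)$ lies in the unit ball, and thus $a(z)=b(z)$. Both claims follow from the identity theorem. ∎

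### 4.5 Proof of Proposition 1

*Existence of a solution.* By the spectral theorem, each $m_k$ is the Stieltjes transform of a probability measure. By Helly's theorem, every subsequence has a further subsequence along which these $2K$ measures converge vaguely to measures $\tau_k$ of mass at most one. Along it, $m_k\to a_k:=s_{\tau_k}$ on $\mathbb C^+$, and Lemma 3 shows that $a$ satisfies (3).

Since $|a_k(z)|\le1/\operatorname{Im}z$, equation (3) gives $za_k(z)\to1$ as $\operatorname{Im}z\to\infty$. Thus $\tau_k$ is a probability measure and $a_k$ maps into $\mathbb C^-$. So (2) has a solution, which is unique by Lemma 4. Uniqueness also implies that $m_k\to a_k$ along the full sequence.

*The limit of $\nu_A$.* The eigenvalues of $H$ are $\pm s_1(A),\dots,\pm s_n(A)$. The Stieltjes transform of $(\nu_A)_{\rm sym}$ is therefore
$$
\frac1{2n}\operatorname{Tr}G=\sum_{k=1}^{2K}\frac{n_k}{2n}\langle G\rangle_k.
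$$
By Lemma 2 and the previous step, this tends to $s(z)$ in probability. Fact (a) yields
$$
(\nu_A)_{\rm sym}\to\tau:=\frac12\sum_{i=1}^K\alpha_i(\tau_i+\tau_{K+i})
$$
weakly in probability. As a limit of symmetric measures, $\tau$ is symmetric. Its image $\nu$ under $x\mapsto|x|$ thus satisfies $\nu_{\rm sym}=\tau$, and $\nu_A\to\nu$ weakly in probability. By Lemma 4 and the inversion formula, $\nu$ is supported in $[0,r]$.

*Restoring the degrees.* For $x\in\mathcal V_j$, the degree $d_x^{\rm in}$ is binomial with parameters $\sum_i\#\mathcal T_{ij}$ and $\mu(x)$. By (4), its mean is $(1+o(1))\ell\Pi_x=\Theta(n)$, uniformly in $x$. Also, $|d_x^{\rm out}-d_x^{\rm in}|\le1$.

Fix $\varepsilon\in(0,1)$. By fact (c) and a union bound, with probability $1-o(1)$ all ratios $d_x^{\rm in}/(\ell\Pi_x)$ and $d_x^{\rm out}/(\ell\Pi_x)$ lie in $[1-\varepsilon,1+\varepsilon]$. On this event,
$$
A=\operatorname{diag}\Bigl(\frac{d_x^{\rm out}}{\ell\Pi_x}\Bigr)^{1/2}\,\sqrt n\hat L\;\operatorname{diag}\Bigl(\frac{d_x^{\rm in}}{\ell\Pi_x}\Bigr)^{1/2}.
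$$
Applying fact (d) in both directions gives $(1-\varepsilon)s_k(\sqrt n\hat L)\le s_k(A)\le(1+\varepsilon)s_k(\sqrt n\hat L)$ for all $k$. Consequently, for all $h\ge0$,
$$
\nu_A\bigl([0,(1-\varepsilon)h]\bigr)\le\nu_{\sqrt n\hat L}\bigl([0,h]\bigr)\le\nu_A\bigl([0,(1+\varepsilon)h]\bigr).
$$
Let $n\to\infty$ and then $\varepsilon\to0$. The distribution function of $\nu_{\sqrt n\hat L}$ converges in probability to that of $\nu$ at every continuity point, which proves the proposition. ∎

### 4.6 Other path lengths

The proof has some slack in $\ell$. Suppose only that $\ell=\omega(n\ln n)$ and $\ell=o(n^3)$. Then Proposition 1 holds for $\sqrt{\ell/n}\,\hat L$, with $\lambda=1$ in (2).

To see this, replace $\sqrt n$ by $\sqrt{\ell/n}$ in the definitions of $A$, $w_t$, and $c$. With $\delta:=\sqrt{n/\ell}$, we then have $w_t=O(\delta)$ and $c=O(\delta/n)$. The bounds in Lemma 2 become $O(\delta/n)$ and $O(n^{-1})$, and the error in (10) becomes $O(\delta^3+\delta/n+\delta^2n^{-1/2})$. Summing over $t$ and dividing by $n$ multiplies this error by at most $\delta^{-2}$, which leaves
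$$
O\bigl(\delta+(n\delta)^{-1}+n^{-1/2}\bigr)=o(1).
$$
The degrees have means $\Theta(\ell/n)=\omega(\ln n)$, so the union bound still applies. The rest of the proof is unchanged.

## 5 Conclusions

We have derived the limiting law of [1] from one first-order resolvent expansion. The dependence between transitions enters only through the two neighbors of each transition, and their contributions vanish on averaging over a single observation. The cancellation in (9) also explains why the spectral noise of the Laplacian is insensitive to unequal visit rates within clusters. This insensitivity was the reason for using the Laplacian as a diagnostic in [1].
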